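# Anonymous Bayesian Games with Few Actions and Types: A Randomized PTAS for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous games with a fixed number of actions admit a polynomial-time approximation scheme (PTAS) for Nash equilibrium. When they introduced Bayesian action-graph games (BAGGs), Jiang and Leyton-Brown suggested extending such algorithms to incomplete information. We show that this can be done for every type distribution. Consider anonymous Bayesian games with utilities in $[0,1]$, a fixed number of actions and a fixed number of types per player. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that finds a strategy profile in which no player can gain more than $\varepsilon$ ex ante. Types may be arbitrarily correlated, utilities may depend arbitrarily on the type profile and the action counts, and the algorithm needs only samples from the prior. If all types have probability bounded below by a constant, the guarantee holds for each type. As a consequence, BAGGs with boundedly many observed counts, types per player and actions per type have a randomized PTAS for ex ante equilibrium, whatever the treewidth of their Bayesian network. The algorithm perturbs strategies by correlated Gaussian noise adapted to the prior, and then fixes this noise one scale at a time.

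## 1 Introduction

Computing an approximate equilibrium of a game with many players is intractable in general [25], and much research has sought structure that makes it easier. One of the main successes concerns *anonymous games*, in which each player has her own utility function but cares only about how many others choose each action. For a fixed number of actions, Daskalakis and Papadimitriou [12, 13] gave a PTAS. Many natural anonymous interactions, however, are games of incomplete information [18]. Voters, depositors and firms entering a market act on private information, and this information is correlated because it concerns the same world. Jiang and Leyton-Brown [19] proposed BAGGs as a representation for such games, with utilities expressed through action counts and the prior given by a Bayesian network. They gave polynomial-time algorithms for expected utility under independence or bounded-treewidth assumptions. Their equilibrium algorithms take exponential time in the worst case, and they named the adaptation of the anonymous-game PTAS to Bayesian games as a direction for future work [19, footnote 1].

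Correlation puts two obstacles in the way. First, the known schemes guess the distribution of the action counts and then look for strategies that produce it. With correlated types there is one such distribution for each state of the world, and a single strategy profile must produce all of them. Second, utilities are very sensitive to strategies. With $n$ players, independent randomization blurs the counts on the scale $\sqrt n$. A small change in all strategies can move the counts by order $n$, and by a different amount in each state.

In this paper we overcome both obstacles without any assumption on the correlation. For utilities in $[0,1]$, and for fixed $\varepsilon$ and fixed numbers of actions and types per player, we compute an ex ante $\varepsilon$-Bayes-Nash equilibrium in randomized polynomial time from samples of the prior (Theorem 3). Players may in addition have any number of types, provided that these are independent given boundedly many signal values per player. The guarantee holds for each type when no signal is rare. Both qualifications on accuracy are needed: the problem becomes PPAD-hard if $\varepsilon$ is inverse polynomial, or if rare types must also be satisfied (Proposition 14). The exponent in our running time is large, so the result concerns tractability and is not a practical method.

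Our approach is to add a small random vector to the mixed strategies. A matrix scaling computed from the prior gives this noise two properties. It is large enough in most states to mask small changes of strategy, apart from changes in a subspace of low dimension. It is also so weakly dependent across states that a single draw affects most players as its average does. The first property lets us solve the smoothed game by enumeration. The second lets us replace the noise by one draw, after which a few players are unhappy. Finer noise masks the changes needed to satisfy them, and we repeat until no noise and no unhappy players remain. The output is an ordinary strategy profile with no shared randomness. We present this argument as a general fixed-point algorithm (Theorem 7).

Several lines of work are related. For complete-information anonymous games, the PTAS of [12, 13] was accelerated in [11, 15], and Liu [22] and Cheng [8] gave conditional lower bounds against a fully polynomial scheme. Goldberg and Turchetta [17] and Cheng et al. [9] smooth such games by independent trembles, an idea that we use in Section 5. Kearns and Mansour [20] treat complete-information games with an aggregate of bounded influence. The schemes of Daskalakis et al. [14] for action-graph games and of Singh et al. [26] for Bayesian graphical games need tree-like interaction. For first-price auctions, Chen and Peng [7] gave a PTAS under independent priors and uniform tie-breaking. Chen et al. [5] proved that with correlated priors it is PPAD-hard to achieve a small constant regret at every type. To our knowledge, no PTAS was known for anonymous games with a general prior, even with two actions and two types. Among our tools, the scaling is a regularized, two-sided relative of radial isotropic position [4, 16] and Lewis weights [10]. Concentration comes from the Gaussian Brascamp–Lieb inequality [4, 6]. The enumeration uses Maurey's sampling argument, familiar in game theory from [3, 21].

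## 2 Preliminaries

### 2.1 Bayesian games

We follow the notation of [19]. Player $i\in[n]$ has a finite set of types $\Theta_i$. We take these sets to be disjoint, so that a type $\theta$ identifies its owner. Type $\theta$ has marginal probability $P(\theta)$ and a nonempty *type-action set* $A_\theta$. A strategy profile $\sigma$ gives each type a distribution $\sigma_\theta$ on $A_\theta$. Write $u_i(\sigma|\theta)$ for the expected utility of $i$ given her type $\theta$, and $\sigma^{\theta\to a}$ for the profile in which $\theta$ switches to $a$. Put
$$\operatorname{reg}_\theta(\sigma)=\max_{a\in A_\theta}u_i(\sigma^{\theta\to a}|\theta)-u_i(\sigma|\theta),$$
with regret zero for types of probability zero. The profile is an *ex ante $\varepsilon$-equilibrium* if $\sum_{\theta\in\Theta_i}P(\theta)\operatorname{reg}_\theta(\sigma)\le\varepsilon$ for every player $i$. Equivalently, it is an $\varepsilon$-Nash equilibrium of the induced normal form. It is an *interim $\varepsilon$-equilibrium* if $\operatorname{reg}_\theta(\sigma)\le\varepsilon$ for every type.

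In a BAGG, the types are among the variables of a Bayesian network, and actions are nodes of a directed graph. Each action node has a count, the number of players who choose it. A *counting function node* holds the total count of a specified set of action nodes. The utility of choosing an action node is a function of the values at its in-neighbors.

### 2.2 Gaussian vectors and the model of computation

We write $|y|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector or array, and $\|x\|_w^2=\sum_jw_jx_j^2$. The total variation distance between a Gaussian with covariance $\Gamma\succ0$ and its translate by $h$ is at most $\frac12|\Gamma^{-1/2}h|$. We also use the following form of the Brascamp–Lieb inequality.

**Proposition 1** ([6, Theorem 1(i)]). *Let $Y_1,\dots,Y_m$ be centered, jointly Gaussian vectors. If their joint covariance is at most $b\cdot\operatorname{diag}(\operatorname{Cov}Y_1,\dots,\operatorname{Cov}Y_m)$ in the semidefinite order, then for all nonnegative measurable $f_1,\dots,f_m$,*
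$$\mathbb E\prod_\omega f_\omega(Y_\omega)\le\prod_\omega\big(\mathbb E f_\omega(Y_\omega)^b\big)^{1/b}.$$

Running times count arithmetic operations and oracle calls. As is customary, we treat elementary functions, Gaussian sampling and singular value decomposition as exact polynomial-time primitives.

## 3 Anonymous Bayesian Games

The following model separates the correlated part of a player's information from the part that is hers alone.

**Definition 2.** *An anonymous Bayesian game with $k$ actions and $T$ signals is played as follows. A state $\omega$ is drawn from a distribution $P$ on a finite set. It determines a signal $s_i(\omega)\in S_i$ for each player, where $|S_i|\le T$. Given $\omega$, the types $\theta_i\sim Q_i(\cdot|s_i(\omega))$ are drawn independently. Each player observes only her type and chooses $a_i\in A_{\theta_i}\subseteq[k]$. She receives $u_i(\omega,\theta_i,a_i,c)\in[0,1]$, where the configuration $c\in\{0,\dots,n\}^k$ counts the players choosing each action. All types in the support of one distribution $Q_i(\cdot|s)$ have the same type-action set.*

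Let $q\le2^k$ be the number of distinct type-action sets, and let $L=\sum_i|\Theta_i|\ge2$. The last requirement in the definition can always be met by adding each player's type-action set to the state and to her signal, which multiplies $T$ by at most $q$. The tables $Q_i$ and sets $A_\theta$ are given explicitly. The algorithm may sample from $P$ and evaluate $s_i$ and $u_i$. The number of states plays no role.

Two special cases are worth noting. Taking $\omega$ to be the type profile and $s_i=\theta_i$ gives every anonymous game with $T$ types per player, with any prior and fully interdependent values. Taking $T=1$ gives independent private values with any number of types.

**Theorem 3.** *Given $\varepsilon\in(0,1)$ and a game as in Definition 2, a randomized algorithm computes an ex ante $\varepsilon$-equilibrium with probability at least $2/3$ in time*
$$L^{\operatorname{poly}(k,q,T,1/\varepsilon)}.$$
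*If every signal of every player has probability at least a given $\pi>0$, it computes an interim $\varepsilon$-equilibrium with the same probability in time $L^{\operatorname{poly}(k,q,1/\pi,1/\varepsilon)}$.*

Sections 4 and 5 contain the proof. Call a node of a BAGG *observed* if it is an in-neighbor of some action node.

**Corollary 4.** *Fix $b$ and $\varepsilon>0$. Consider BAGGs with utilities in $[0,1]$ such that:*

1. *at most $b$ nodes are observed, each an action node or a counting function node;*
2. *each type-action set has at most $b$ elements;*
3. *each type variable either has at most $b$ values, or has no children and at most $b$ joint values of its parents.*

*An ex ante $\varepsilon$-equilibrium can be computed in randomized polynomial time.*

*Proof.* Label each action of a type by its position in the type-action set and by its $0/1$ contributions to the observed nodes. There are at most $k=b2^b$ labels. A player's utility is determined by her type, her label and the configuration of labels. Let the state consist of all network variables except the type variables with more than $b$ values. It can be sampled in topological order. A player's signal is her type if it has at most $b$ values, and the joint value of its parents otherwise. Refine the signals by the type-action sets and apply Theorem 3. $\square$

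Neither the number of action nodes nor the treewidth of the network is bounded here, and the algorithm performs no exact inference.

**Example 5** (Correlated Coffee Shop game). *Take the Coffee Shop game of [19] on a grid of fixed size, with a fixed number of cost types. Give each firm its own utility function, and let costs depend on suppliers and landlords through an arbitrary Bayesian network. One counting node per block suffices to express all utilities, so Corollary 4 applies.*

## 4 Computing a Fixed Point

In this section we study maps that average over many states. In each state the map may be very sensitive to a few linear functions of its argument, and is only mildly sensitive to everything else.

**Definition 6.** *An aggregative map on $\mathbb R^D$ with parameters $r,d,C\ge1$ is specified by:*

- *matrices $V_1,\dots,V_m\in\mathbb R^{r\times D}$;*
- *functions $g_\omega:\mathbb R^r\times\mathbb R^D\to[0,1]^{D\times d}$ and weights $p_{\omega j}\ge0$ with $\sum_jp_{\omega j}\le C$, such that*
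$$\|g_\omega(y,x)-g_\omega(y',x')\|_\infty\le|y-y'|+\sum_jp_{\omega j}|x_j-x'_j|;\tag{1}$$
- *a finite list $\mathcal G\subseteq[0,1]^{D\times d}$ whose convex hull contains all values of every $g_\omega$;*
- *functions $R_j:[0,1]^d\to[0,1]$, for $j\in[D]$, that are $C$-Lipschitz for $\|\cdot\|_\infty$.*

*Let $R$ apply $R_j$ to the $j$th row of an array. The map is $H=R\circ F$, where*
$$F(x)=\frac1m\sum_{\omega=1}^mg_\omega(V_\omega x,x).$$

The functions $g_\omega$ and $R_j$ are given by oracles and the other data explicitly. Let $Z\ge2$ bound $D$, $m$, $|\mathcal G|$ and the absolute values of the entries of the $V_\omega$.

**Theorem 7.** *Given an aggregative map and $\varepsilon\in(0,1)$, one can find $x\in\mathbb R^D$ with $\|H(x)-x\|_\infty\le\varepsilon$, with probability at least $5/6$, in time $Z^{\operatorname{poly}(r,d,C,1/\varepsilon)}$.*

Throughout the proof, fix a probability vector $p$ satisfying
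$$p_j\ge\frac1{2D}+\frac1{2Cm}\sum_\omega p_{\omega j}.\tag{2}$$
One exists because the right-hand sides sum to at most $1$.

### 4.1 Constructing the noise

The next lemma constructs a perturbation $\xi$ with bounded variance in each coordinate. Part (c) says that the noise masks changes outside the range of a low-rank projection. Part (d) says that the states respond to it as if they were about $K$ independent trials.

**Lemma 8.** *Let $1\le K\le m$. In time $\operatorname{poly}(Z,r)$ one can compute positive weights $w$, a matrix $\Pi$ and the covariance of a centered Gaussian vector $\xi\in\mathbb R^D$ with the following properties. Let $\zeta_1,\dots,\zeta_m$ be standard Gaussians in $\mathbb R^r$, independent of each other and of $\xi$. Put $Y_\omega=V_\omega\xi+\zeta_\omega$ and $\Gamma_\omega=\operatorname{Cov}Y_\omega$.*

*(a) For all $j$, $w_j\ge p_j/2$ and $\operatorname{Var}\xi_j\le1$. Moreover $\sum_jw_j\le3r$.*

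*(b) $\Pi$ is an orthogonal projection for $\|\cdot\|_w$, has rank at most $3rK$, and satisfies $\|\Pi u\|_\infty\le\sqrt{2K}\,\|u\|_w$ for all $u$.*

*(c) For all $u$,*
$$\frac1m\sum_\omega\big|\Gamma_\omega^{-1/2}V_\omega(u-\Pi u)\big|^2\le4\|u\|_w^2.$$

*(d) For all measurable $f_\omega:\mathbb R^r\to[0,1]$ and all $\eta>0$,*
$$\Pr\Big[\Big|\frac1m\sum_\omega\big(f_\omega(Y_\omega)-\mathbb Ef_\omega(Y_\omega)\big)\Big|>\eta\Big]\le2e^{-2K\eta^2/5}.$$

*Proof.* Given invertible $r\times r$ matrices $X_\omega$ and positive weights $w$, let $W=\operatorname{diag}(w)$. Let $B$ be the $mr\times D$ matrix with row blocks $m^{-1/2}X_\omega V_\omega W^{-1/2}$. Define $\ell(t)=1-1/t$ for $t\ge1$ and $\ell(t)=0$ otherwise. We apply scalar functions to symmetric matrices through their eigenvalues.

Let $\rho_\omega$ be the $\omega$th diagonal block of $\ell(BB^\top)$, and $\chi_j$ the $j$th diagonal entry of $\ell(B^\top B)$. Then $\sum_\omega\operatorname{tr}\rho_\omega=\sum_j\chi_j$. Put
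$$E_\omega=\frac mK\rho_\omega+X_\omega X_\omega^\top-I,\qquad e_j=w_j-p_j-\frac{\chi_j}K.$$
We first find $X$ and $w$ such that
$$\|E_\omega\|_F\le\tfrac12\ \text{ for all }\omega,\qquad|e_j|\le\tfrac12p_j\ \text{ for all }j.\tag{3}$$

*Finding the scaling.* Let $\varphi(t)=\log t-1+1/t$ for $t\ge1$ and $\varphi(t)=0$ otherwise. Then $t\varphi'(t)=\ell(t)$, and $\varphi'$ is bounded and $1$-Lipschitz. Consider
$$\Psi=\frac1K\operatorname{tr}\varphi(BB^\top)+\frac1m\sum_\omega\big(\|X_\omega\|_F^2-\log\det X_\omega X_\omega^\top\big)+\sum_j(w_j-p_j\log w_j).$$
Since $\varphi\ge0$ and $\log t\le t/2$,
$$\Psi\ge\frac1{2m}\sum_\omega\|X_\omega\|_F^2+\frac12\sum_jw_j.\tag{4}$$

Replace $X_\omega$ by $(I+hM)X_\omega$, where $M$ is symmetric. At $h=0$ the derivative of $\operatorname{tr}\varphi(BB^\top)$ is $2\operatorname{tr}(M\rho_\omega)$, so that of $\Psi$ is $\frac2m\operatorname{tr}(ME_\omega)$. Replace instead $w_j$ by $(1+h)w_j$. The derivative of $\operatorname{tr}\varphi(BB^\top)=\operatorname{tr}\varphi(B^\top B)$ is $-\chi_j$, so that of $\Psi$ is $e_j$.

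Start from $X_\omega=I$ and $w=p$, where $\Psi\le\operatorname{poly}(Z,r)$. While a condition in (3) fails, make the corresponding move
$$X_\omega\leftarrow\big(I-hE_\omega/\|E_\omega\|_F\big)X_\omega\qquad\text{or}\qquad w_j\leftarrow(1-h\operatorname{sign}e_j)\,w_j,$$
with $0<h\le1/2$. The derivative of $\Psi$ at $h=0$ is at most $-1/m$ or $-1/(4D)$, respectively.

As long as $\Psi$ has not increased, (4) bounds $X_\omega$ and $w_j$ by a polynomial. A weight is decreased only when $w_j>p_j$, so $w_j\ge p_j/2\ge1/(4D)$ throughout. Hence $B$ is polynomially bounded. A $1$-Lipschitz scalar function is also $1$-Lipschitz on symmetric matrices in the Frobenius norm. It follows that the derivative of $\Psi$ along a move is $\operatorname{poly}(Z,r)$-Lipschitz in $h\in[0,1/2]$. A fixed inverse-polynomial step therefore decreases $\Psi$ by an inverse polynomial. Since $\Psi\ge0$, we reach (3) after polynomially many moves.

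*Defining $\xi$ and $\Pi$.* By (3), $\frac12I\preceq I+E_\omega\preceq\frac32I$. Taking traces and using the second half of (3) gives
$$\sum_j\chi_j\le\tfrac32rK,\qquad w_j\ge\frac{p_j}2+\frac{\chi_j}K,\qquad\sum_jw_j\le\tfrac32+\tfrac32r\le3r.\tag{5}$$
Let $B=\sum_l\lambda_la_lb_l^\top$ be a singular value decomposition with all $\lambda_l>0$. With independent standard Gaussians $z_l$, set
$$\xi=K^{-1/2}W^{-1/2}\sum_l\frac{\sqrt{\ell(\lambda_l^2)}}{\lambda_l}z_lb_l,\qquad\Pi=W^{-1/2}\sum_{l:\lambda_l^2\ge2}b_lb_l^\top W^{1/2}.$$
Only terms with $\lambda_l>1$ contribute to $\xi$. Thus $\operatorname{Var}\xi_j\le\chi_j/(Kw_j)\le1$, and (a) follows from (5).

Every index in the sum defining $\Pi$ has $\ell(\lambda_l^2)\ge1/2$. So the rank of $\Pi$ is at most $2\sum_j\chi_j\le3rK$. By Cauchy–Schwarz,
$$(\Pi u)_j^2\le\frac{2\chi_j}{w_j}\|u\|_w^2\le2K\|u\|_w^2.$$
This proves (b).

The stacked vector $(X_\omega V_\omega\xi)_\omega$ equals $\sqrt m\,BW^{1/2}\xi$. Therefore
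$$\operatorname{Cov}\big((X_\omega Y_\omega)_\omega\big)=\frac mK\ell(BB^\top)+\operatorname{diag}(X_\omega X_\omega^\top).\tag{6}$$
The diagonal blocks are $X_\omega\Gamma_\omega X_\omega^\top=I+E_\omega\succeq\frac12I$, so $\Gamma_\omega^{-1}\preceq2X_\omega^\top X_\omega$. The left side of (c) is thus at most $2|BW^{1/2}(u-\Pi u)|^2$. This is at most $4\|u\|_w^2$, because $\Pi$ removes all singular directions with $\lambda_l^2\ge2$.

Finally, $\ell\le1$, $X_\omega X_\omega^\top\preceq\frac32I$ and $K\le m$. So the matrix in (6) is at most $\frac{5m}{2K}I\preceq\frac{5m}K\operatorname{diag}(I+E_\omega)$. Since the $X_\omega$ are invertible, Proposition 1 applies to the $Y_\omega$ with $b=5m/K$. Together with Hoeffding's lemma it gives, for every real $s$,
$$\mathbb E\exp\Big(s\sum_\omega\big(f_\omega(Y_\omega)-\mathbb Ef_\omega(Y_\omega)\big)\Big)\le\exp(mbs^2/8).$$
Markov's inequality with $s=\pm4\eta/b$ proves (d). $\square$

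### 4.2 A sequence of smoothed maps

Set
$$\eta_1=\frac{\varepsilon}{100\,Crd},\qquad\eta_t=2^{1-t}\eta_1,\qquad\delta_t=\eta_t^3,\qquad K_t=\eta_t^{-4}.$$
Let $\tau$ be the first index with $\eta_\tau\le1/D$. We will repeatedly use $Crd\le1/(100\eta_t)$. Repeating the whole list of states does not change $F$, so we may assume $m\ge K_\tau$. This replaces $Z$ by $\operatorname{poly}(Z,1/\eta_1)$.

For each $t\le\tau$, apply Lemma 8 with $K=K_t$ to obtain $w^t,\Pi_t,\xi^t$ and $Y^t_\omega$. Different levels are independent. Write $\|\cdot\|_{(t)}$ for $\|\cdot\|_{w^t}$. Define $g_\omega^{\tau+1}=g_\omega$ and, for $t=\tau,\dots,1$,
$$g^t_\omega(y,x)=\mathbb E\,g_\omega^{t+1}(y+\delta_tY^t_\omega,\,x).$$
For $t\le\tau+1$ put
$$F^t(x)=\frac1m\sum_\omega g^t_\omega(V_\omega x,x),\qquad H^t=R\circ F^t.$$
Thus $H^1$ is the smoothest map and $H^{\tau+1}=H$. Each $g^t_\omega$ satisfies (1) and takes values in the convex hull of $\mathcal G$. By sampling the noise, we can estimate $H^t(x)$ to accuracy $\eta$ in $\|\cdot\|_\infty$, with failure probability $\eta'$, in time polynomial in $Z,r,d,C,1/\eta$ and $\log(1/\eta')$.

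**Lemma 9** (Stability). *For all $t\le\tau$ and $x,u\in\mathbb R^D$,*
$$\|H^t(x+u-\Pi_tu)-H^t(x)\|_\infty\le\eta_t^{-4}\|u\|_{(t)}.$$

*Proof.* Let $v=u-\Pi_tu$, so that $\|v\|_{(t)}\le\|u\|_{(t)}$. By (1), (2) and Lemma 8(a), adding $v$ to the second argument of every $g^t_\omega$ changes their average by at most
$$2C\sum_jp_j|v_j|\le3C\|u\|_{(t)}.$$
Adding $V_\omega v$ to the first argument translates the Gaussian $\delta_tY^t_\omega$. This changes each entry of $g^t_\omega$ by at most $|\Gamma_\omega^{-1/2}V_\omega v|/(2\delta_t)$, where $\Gamma_\omega$ is taken at level $t$. By Lemma 8(c), these bounds average to at most $\|u\|_{(t)}/\delta_t$. So $H^t$ changes by at most $C(3C+\eta_t^{-3})\|u\|_{(t)}\le\eta_t^{-4}\|u\|_{(t)}$. $\square$

### 4.3 Removing the noise

Call $x$ an *$e$-solution at level $t$* if $\|H^t(x)-x\|_\infty\le e$. For $t\le\tau$, call it a *weak $e$-solution at level $t$* if
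$$H^t(x)-x=v+b\quad\text{with}\quad\|v\|_\infty\le e\ \text{ and }\ \|b\|_{(t)}\le\eta_t^5.$$
A weak solution may have large errors on coordinates of small total weight. The algorithm has three operations: find a weak solution at level 1, repair a weak solution, and pass to the next level.

**Lemma 10** (Start). *A weak $0$-solution at level $1$ can be found, with probability at least $1-\eta_1$, in time $Z^{\operatorname{poly}(1/\eta_1)}$.*

*Proof.* Write $\eta=\eta_1$. By Brouwer's theorem, $H^1$ has a fixed point $x^*\in[0,1]^D$. The array $F^1(x^*)$ is the mean of a distribution on $\mathcal G$. Let $\hat F$ average $J=\lceil\eta^{-24}\rceil$ independent samples from that distribution. Each entry of $\hat F$ has variance at most $1/J$, so
$$\mathbb E\|R(\hat F)-x^*\|_{(1)}^2\le3C^2rd/J\le\eta^{22}.$$
Hence some sequence of $J$ members of $\mathcal G$ gives a point $x^0=R(\hat F)$ for which $u=x^*-x^0$ satisfies $\|u\|_{(1)}\le\eta^{11}$.

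Put $x^1=x^0+\Pi_1u$. Then $x^*=x^1+u-\Pi_1u$, and Lemma 9 gives $\|H^1(x^1)-x^*\|_\infty\le\eta^7$. Therefore
$$\|H^1(x^1)-x^1\|_{(1)}\le\sqrt{3r}\,\eta^7+\eta^{11}\le\eta^6.$$

The vector $\Pi_1u$ lies in the unit ball of the range of $\Pi_1$, a known space of dimension at most $3r\eta^{-4}$. By (1) and $w^1_j\ge1/(4D)$, the residual $\|H^1(x)-x\|_{(1)}$ is $\operatorname{poly}(Z,1/\eta)$-Lipschitz for $\|\cdot\|_{(1)}$. So a grid in this space with $\operatorname{poly}(Z,1/\eta)^{3r\eta^{-4}}$ points contains some $z$ for which $x^0+z$ has residual at most $2\eta^6$.

Enumerate all $|\mathcal G|^J$ sequences and all grid points. Estimate the residual of each candidate to within $\eta^6$, with total failure probability at most $\eta$, and return the best. Its residual is at most $4\eta^6\le\eta^5$. $\square$

**Lemma 11** (Repair). *Given $e$ and a weak $e$-solution $x$ at level $t\le\tau$, one can find an $(e+4\eta_t)$-solution at level $t$, with probability at least $1-\eta_t$, in time $\operatorname{poly}(Z,1/\eta_1)$.*

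*Proof.* Write $\eta=\eta_t$ and $H^t(x)-x=v+b$ as in the definition. With probability at least $1-\eta$, sampling gives a vector $z$ within $\eta$ of $H^t(x)-x$ in every coordinate. Put
$$u_j=\operatorname{sign}(z_j)\max\{0,\,|z_j|-e-\eta\},\qquad x^+=x+u-\Pi_tu.$$
Then $|u_j|\le|b_j|$, so $\|u\|_{(t)}\le\eta^5$. Also $\|H^t(x)-x-u\|_\infty\le e+2\eta$. Now
$$H^t(x^+)-x^+=\big(H^t(x^+)-H^t(x)\big)+\big(H^t(x)-x-u\big)+\Pi_tu.$$
In $\|\cdot\|_\infty$, the first term is at most $\eta$ by Lemma 9. The last is at most $\sqrt2\,\eta^3\le\eta$ by Lemma 8(b). Return $x^+$. $\square$

**Lemma 12** (Descent). *Let $x$ be an $e$-solution at level $t\le\tau$, and let $x'=x+\delta_t\xi^t$ for a fresh sample $\xi^t$. With probability at least $1-\eta_t$:*

- *if $t<\tau$, then $x'$ is a weak $(e+3C\eta_t)$-solution at level $t+1$;*
- *if $t=\tau$, then $x'$ is an $(e+3C\eta_t)$-solution at level $\tau+1$.*

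*Proof.* Drop the index $t$ from $\eta,\delta,\xi$ and $Y$. For the analysis, also draw the vectors $\zeta_\omega$ of Lemma 8, and set
$$G=\frac1m\sum_\omega g^{t+1}_\omega(V_\omega x+\delta Y_\omega,\,x).$$
Then $\mathbb EG=F^t(x)$. Since $V_\omega x+\delta Y_\omega=V_\omega x'+\delta\zeta_\omega$, inequality (1) gives
$$\mathbb E\|G-F^{t+1}(x')\|_\infty\le\delta(\sqrt r+C)\le\eta^2/2.$$
Thus, except with probability $\eta/2$,
$$\|G-F^{t+1}(x')\|_\infty\le\eta.\tag{7}$$

Call coordinate $j$ *bad* if $\delta|\xi_j|>\eta$, or if some entry in row $j$ of $G$ is more than $\eta$ from its mean. By Lemma 8(a) and (d), and since $d\le1/\eta$ and $\eta\le1/100$,
$$\Pr[j\text{ is bad}]\le2e^{-\eta^{-4}/2}+2d\,e^{-2\eta^{-2}/5}\le\eta^{30}.$$

The change in the $j$th residual is $H_j^{t+1}(x')-H^t_j(x)-\delta\xi_j$. Under (7), its absolute value is at most $2C\eta+\eta\le3C\eta$ whenever $j$ is not bad. Let $b_j$ equal this change for bad $j$, and let $b_j=0$ otherwise. Under (7) we then have
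$$\|H^{t+1}(x')-x'-b\|_\infty\le e+3C\eta.$$

Always $|b_j|\le1+\delta|\xi_j|$, so Cauchy–Schwarz gives $\mathbb Eb_j^2\le2\eta^{15}$. If $t<\tau$, then $\mathbb E\|b\|_{(t+1)}^2\le6r\eta^{15}\le\eta^{14}$, and hence
$$\Pr\big[\|b\|_{(t+1)}>\eta_{t+1}^5\big]\le2^{10}\eta^4\le\eta/2.$$
If $t=\tau$, then $D\le1/\eta$, so $b=0$ except with probability $D\eta^{30}\le\eta/2$. $\square$

*Proof of Theorem 7.* Apply Lemma 10. Then, for $t=1,\dots,\tau$, apply Lemma 11 followed by Lemma 12. The result is a solution at level $\tau+1$ with error at most
$$\sum_t(4+3C)\eta_t\le14C\eta_1\le\varepsilon.$$
The failure probability is at most $\eta_1+2\sum_t\eta_t\le5\eta_1<1/6$. There are $O(\log Z)$ levels, and every step other than Lemma 10 takes time $\operatorname{poly}(Z,1/\eta_1)$. $\square$

## 5 Computing a Bayes-Nash Equilibrium

We now express the equilibrium problem as a fixed-point problem for an aggregative map. For $\theta\in\Theta_i$, let $\mu_\theta=\max_{s\in S_i}Q_i(\theta|s)$, and discard types with $\mu_\theta=0$. Given $\gamma\in(0,1)$, we will compute $\sigma$ such that
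$$P(\theta)\operatorname{reg}_\theta(\sigma)\le\gamma\mu_\theta\qquad\text{for every type }\theta.\tag{8}$$
Since $\sum_{\theta\in\Theta_i}\mu_\theta\le T$, the choice $\gamma=\varepsilon/T$ gives an ex ante $\varepsilon$-equilibrium. If all signals have probability at least $\pi$, then $P(\theta)\ge\pi\mu_\theta$, and $\gamma=\pi\varepsilon$ gives an interim one. In that case we may also take $T\le1/\pi$. Set
$$\alpha=\gamma/2,\qquad\beta=\frac{\gamma^2}{28k},\qquad\kappa=\beta/k.$$

### 5.1 Estimating expected utility

Given a strategy profile $x$, let $\sigma$ follow $x$ with probability $1-\alpha$ and otherwise choose a uniformly random available action. We make these trembles part of the state. Independently for each player, mark her *free* with probability $1-\alpha$, and otherwise *force* her to a uniformly random action in her type-action set. This set is determined by her signal, so the marks are independent of the types given $\omega$.

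Given the state and the marks, the free players act independently. Free player $i$ has action distribution $\sum_\theta Q_i(\theta|s_i)x_\theta$. For $\theta\in\Theta_i$ and $a\in A_\theta$, define
$$U_{\theta,a}(x)=\mathbb E\Big[\frac{Q_i(\theta|s_i(\omega))}{\mu_\theta}\,\mathbf 1\{i\text{ is forced to }a\}\;u_i(\omega,\theta,a,c)\Big].\tag{9}$$
The quantity in brackets lies in $[0,1]$. For all pairs $(\theta,a)$ it is a function of the same marked state and configuration. When $i$ is forced, the configuration does not depend on her type. Thus
$$U_{\theta,a}(x)=\frac{\alpha P(\theta)}{|A_\theta|\,\mu_\theta}\,u_i(\sigma^{\theta\to a}|\theta),$$
where both sides are zero if $P(\theta)=0$. Since $P(\theta)\le\mu_\theta$,
$$P(\theta)\operatorname{reg}_\theta(\sigma)\le\mu_\theta\Big(\alpha+\frac k\alpha\Big[\max_aU_{\theta,a}(x)-\sum_ax_\theta(a)U_{\theta,a}(x)\Big]\Big).$$
Therefore (8) holds as soon as
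$$\max_aU_{\theta,a}(x)-\sum_ax_\theta(a)U_{\theta,a}(x)\le7\beta\qquad\text{for all }\theta.\tag{10}$$

Draw $m$ independent marked states. Let $\hat U(x)$ be the average, over these states, of the conditional expectation in (9). By coupling, each conditional expectation is $1$-Lipschitz in the metric $\sum_\theta\|x_\theta-x'_\theta\|_1$. The strategy profiles have a $(\beta/4)$-net of size $(kL/\beta)^{O(kL)}$ in this metric. Hoeffding's inequality and a union bound show that, for $m=O(kL\beta^{-2}\log(kL/\beta))$, with probability at least $5/6$,
$$\|\hat U(x)-U(x)\|_\infty\le\beta\qquad\text{for all profiles }x.\tag{11}$$
From now on, $\omega\in[m]$ indexes the sampled marked states.

### 5.2 Dependence of the configuration on the strategies

Within one state, the distribution of the configuration is sensitive to its mean, and only mildly sensitive to how that mean is shared among the players. The proof uses a splitting device that is standard in discrete limit theorems [2].

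**Lemma 13.** *Let $h\ge1$ players choose independently from a set $A$, according to distributions $z_1,\dots,z_h$ whose entries are all at least $\kappa$. Let $c$ be the configuration, let $f$ take values in $[0,1]$, and put $\Phi(z)=\mathbb Ef(c)$. For any two such profiles $z,z'$,*
$$|\Phi(z)-\Phi(z')|\le\Big\|\sum_i(z_i-z'_i)\Big\|_1+\frac6{\kappa h}\sum_i\|z_i-z_i'\|_1.$$

*Proof.* Let $\Delta_i=z_i'-z_i$, fix $a_0\in A$, and write $\mathbf e_a$ for the unit vector of action $a$. At any point of the segment from $z$ to $z'$, let $c_{-i}$ be the configuration of the players other than $i$, and put
$$\psi_i(a)=\mathbb E\big[f(c_{-i}+\mathbf e_a)-f(c_{-i}+\mathbf e_{a_0})\big]\in[-1,1].$$
The entries of $\Delta_i$ sum to zero. So the derivative of $\Phi$ along the segment is
$$\sum_i\langle\Delta_i,\psi_i\rangle=\Big\langle\sum_i\Delta_i,\psi_1\Big\rangle+\sum_i\langle\Delta_i,\psi_i-\psi_1\rangle.$$
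It suffices to prove $|\psi_i(a)-\psi_1(a)|\le6/(\kappa h)$ for $i\ne1$.

Condition on the actions $b$ of player $1$ and $b'$ of player $i$. Split the other $h-2$ players into two nearly equal groups, whose configurations have laws $\nu_1$ and $\nu_2$. Write $[a]$ for the point mass at $\mathbf e_a$. The conditional difference is the integral of $f$ against the signed measure
$$\big(\nu_1*([a]-[a_0])\big)*\big(\nu_2*([b]-[b'])\big).$$
Its absolute value is at most the product of the $\ell_1$ norms of the two factors.

The first factor vanishes if $a=a_0$. Otherwise, simulate each of the $h'$ players in the first group by letting her, with probability $2\kappa$, toss a fair coin between $a$ and $a_0$. Condition on which players toss, say $J$ of them, and on the actions of the rest. The conditional norm is the $\ell_1$ distance between $\operatorname{Bin}(J,1/2)$ and its unit translate. This is twice the largest binomial probability, and hence at most $2/\sqrt{J+1}$.

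Now $J\sim\operatorname{Bin}(h',2\kappa)$, so $\mathbb E[1/(J+1)]\le1/(2\kappa(h'+1))$. Also $h'+1\ge\lfloor h/2\rfloor\ge h/3$. By Jensen's inequality, the first factor has norm at most $\sqrt{6/(\kappa h)}$. The same bound holds for the second. $\square$

### 5.3 The aggregative map

The coordinates of the map are the pairs $(\theta,a)$ with $a\in A_\theta$, so $D\le kL$. Definition 6 requires functions defined on all of $\mathbb R^r\times\mathbb R^D$. We therefore extend expected utility beyond strategy profiles, in such a way that the mean of the configuration depends only on the first argument.

For a type-action set $A$, let $\operatorname{proj}_A$ be the Euclidean projection of $\mathbb R^A$ onto the distributions with all entries at least $2\kappa$. Fix a sampled state $\omega$. Let $I_A$ be the set of free players whose type-action set is $A$, and ignore empty groups. Sums over $\theta$ below range over the support of $Q_i(\cdot|s_i)$. For $x\in\mathbb R^D$ and $i\in I_A$, define
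$$z_i(x)=\sum_\theta Q_i(\theta|s_i)\operatorname{proj}_A(x_\theta),\qquad\bar z_A(x)=\frac1{|I_A|}\sum_{i\in I_A}z_i(x).$$
Let $M_\omega$ be the linear map with blocks
$$(M_\omega x)_A=\frac1{|I_A|}\sum_{i\in I_A}\sum_\theta Q_i(\theta|s_i)\,x_\theta,$$
padded with zeros to have $r=qk$ rows. For $y\in\mathbb R^r$ with corresponding blocks $y_A$, put
$$\bar y_A=\operatorname{proj}_A(y_A),\qquad\lambda_A=\max\Big\{0,\,1-\frac{\|\bar y_A-\bar z_A(x)\|_\infty}\kappa\Big\},$$
$$z_i(y,x)=\bar y_A+\lambda_A\big(z_i(x)-\bar z_A(x)\big).$$
The vectors $z_i(y,x)$ average to $\bar y_A$ over $I_A$. Each is a distribution with all entries at least $\kappa$, since
$$z_i(y,x)=(1-\lambda_A)\bar y_A+\lambda_Az_i(x)+\lambda_A\big(\bar y_A-\bar z_A(x)\big)$$
and the entries of the last term sum to zero and have absolute value at most $\kappa$.

Let $\tilde g_\omega(y,x)_{\theta,a}$ be the expectation of the bracket in (9), in marked state $\omega$, when each free player $i$ plays $z_i(y,x)$. Dynamic programming over configurations computes it in time $\operatorname{poly}(L,k)(n+1)^k$.

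We next check the Lipschitz condition. Given $(y,x)$ and $(y',x')$, let
$$\Delta_A=|y_A-y_A'|,\qquad\Delta'_A=\frac1{|I_A|}\sum_{i\in I_A}\sum_\theta Q_i(\theta|s_i)\|x_\theta-x'_\theta\|_1.$$
Euclidean projection is nonexpansive. So $\bar y_A$ moves by at most $\Delta_A$, the vector $\bar z_A$ by at most $\Delta_A'$, and $\lambda_A$ by at most $(\Delta_A+\Delta_A')/\kappa$. Hence
$$\frac1{|I_A|}\sum_{i\in I_A}|z_i(y,x)-z_i(y',x')|\le\Delta_A+2\Delta_A'+\frac2\kappa(\Delta_A+\Delta_A')\le\frac4\kappa(\Delta_A+\Delta_A').$$
Apply Lemma 13 to one group at a time, averaging over the actions of the other groups. With $\|\cdot\|_1\le k|\cdot|$, this gives
$$\|\tilde g_\omega(y,x)-\tilde g_\omega(y',x')\|_\infty\le\sum_A\Big(nk\,\Delta_A+\frac{24k}{\kappa^2}(\Delta_A+\Delta_A')\Big).\tag{12}$$

Put $\Lambda=q(nk+24k\kappa^{-2})$ and $V_\omega=\Lambda M_\omega$. Let row $(\theta,a)$ of $g_\omega(y,x)$ be the vector $\big(\tilde g_\omega(y/\Lambda,x)_{\theta,b}\big)_{b\in A_\theta}$, padded with zeros to length $d=k$. By (12), condition (1) holds with weights
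$$p_{\omega,(\theta,a)}=\frac{24k}{\kappa^2}\cdot\frac{Q_i(\theta|s_i)}{|I_A|}\qquad(i\in I_A,\ \theta\in\Theta_i),$$
and weight zero for forced players. These weights sum to at most $C=24qk^2\kappa^{-2}$.

For each sampled state and each configuration, form the array of bracketed values in (9), arranged in the same way. Utilities at impossible arguments are set to zero. These arrays form a list $\mathcal G$ of size at most $m(n+1)^k$. Every value of $g_\omega$ is an expectation over this list.

Finally, for $v\in[0,1]^{A_\theta}$ use the smoothed best response
$$R_{\theta,a}(v)=3\kappa+(1-3\kappa|A_\theta|)\frac{e^{v_a/\kappa}}{\sum_{b\in A_\theta}e^{v_b/\kappa}}.$$
This function is $(1/\kappa)$-Lipschitz, and $1/\kappa\le C$. The numbers $R_{\theta,a}(v)$ form a distribution on $A_\theta$, and
$$\max_av_a-\sum_aR_{\theta,a}(v)v_a\le\kappa\log k+3\kappa k\le4\beta.\tag{13}$$
We have now specified an aggregative map $H$.

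*Proof of Theorem 3.* Apply Theorem 7 to find $x$ with $\|H(x)-x\|_\infty\le\kappa/2$. With probability at least $2/3$, this succeeds and (11) holds.

Let $\hat x_\theta$ be the orthogonal projection of $x_\theta$ onto the hyperplane of vectors whose entries sum to one. The block $H_\theta(x)$ lies in this hyperplane, so $\|\hat x_\theta-H_\theta(x)\|_\infty\le\kappa$. All entries of $H_\theta(x)$ are at least $3\kappa$. Hence $\hat x_\theta$ is a distribution with entries at least $2\kappa$, and it equals $\operatorname{proj}_{A_\theta}(x_\theta)$.

Projection onto a hyperplane commutes with averaging. So the hyperplane projection of $(M_\omega x)_A$ is $\bar z_A(x)$, which also has entries at least $2\kappa$. At $y=M_\omega x$ we therefore have $\bar y_A=\bar z_A(x)$, $\lambda_A=1$ and $z_i(y,x)=z_i(x)$. These are exactly the action distributions of the free players under $\hat x$. Consequently
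$$H_{\theta,a}(x)=R_{\theta,a}\big((\hat U_{\theta,b}(\hat x))_{b\in A_\theta}\big).$$

By (13), the distribution $H_\theta(x)$ loses at most $4\beta$ against the payoffs $\hat U_{\theta,\cdot}(\hat x)$. Replacing it by $\hat x_\theta$ costs at most $k\kappa=\beta$. Replacing $\hat U$ by $U$ costs at most $2\beta$, by (11). So $\hat x$ satisfies (10), and its trembled version $\sigma$ satisfies (8).

The parameters $r,d,C$ and $1/\kappa$ are polynomial in $k,q$ and $1/\gamma$, and $Z\le\operatorname{poly}(L,k,q,1/\gamma)(n+1)^k$. The two choices of $\gamma$ give the stated running times. $\square$

## 6 Limits of the Approximation Scheme

The restrictions on accuracy and on rare signals in Theorem 3 cannot be dropped unless PPAD has randomized polynomial-time algorithms. This follows from the familiar device of letting Nature choose an edge of a polymatrix game (compare [5, 25]).

**Proposition 14.** *There is a constant $\varepsilon_1>0$ for which the following holds. In anonymous Bayesian games with two actions, two types per player and an explicitly listed prior, it is PPAD-hard to find an interim $\varepsilon_1$-equilibrium, and PPAD-hard to find an ex ante $(\varepsilon_1/n)$-equilibrium.*

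*Proof.* Rubinstein [25] showed that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-Nash equilibrium of a bipartite polymatrix game with two actions, degree at most three and edge payoffs in $[0,1]$. Take such a game, with edge set $E$ and no isolated vertices.

Let the state be a uniformly random edge. Its two endpoints have type *active*, may choose either action, and receive the payoffs of that edge. All other players have type *passive* and can choose only the first action. An active player's action and the configuration determine her opponent's action, so the game is anonymous.

The strategies of the active types form a profile of the polymatrix game. Player $i$'s regret in that game is $\deg(i)\le3$ times the regret of her active type, and $|E|\le3n/2$ times her ex ante regret. Take $\varepsilon_1=\varepsilon_0/3$. $\square$

Known hardness results also explain the bounds on $k$ and $T$. With $k$ unbounded, the model contains all two-player games, which have no PTAS under the exponential time hypothesis for PPAD [24]. With $T$ unbounded, one player can represent each side of the bipartite graph above, with her endpoint as her type. An ex ante equilibrium with small constant error then gives small regret to all but a small fraction of the vertices. The hardness of that task is the PCP-for-PPAD conjecture [1], a proof of which has been announced [23].

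Our algorithm uses the freedom to put small probability on inferior actions, since this is where the noise is placed. We do not know whether well-supported approximate equilibria also admit a PTAS under arbitrary priors.

## References

[1] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

[2] A. D. Barbour and A. Xia. Poisson perturbations. *ESAIM: Probability and Statistics*, 3:131–150, 1999.

[3] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

[4] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

[5] M. Chen, X. Chen, H. Cui, W. Pires, and J. Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858, 2026.

[6] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689, 2015. arXiv:1306.2410.

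[7] X. Chen and B. Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. In *STOC*, 2023.

[8] Y. Cheng. Settling the complexity of computing approximate Nash equilibria in anonymous games. arXiv:2612.41106.

[9] Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. In *SODA*, 2017.

[10] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[11] C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *STOC*, 2016.

[12] C. Daskalakis and C. Papadimitriou. Computing equilibria in anonymous games. In *FOCS*, pages 83–93, 2007.

[13] C. Daskalakis and C. Papadimitriou. Approximate Nash equilibria in anonymous games. *Journal of Economic Theory*, 156:207–245, 2015.

[14] C. Daskalakis, G. Schoenebeck, G. Valiant, and P. Valiant. On the complexity of Nash equilibria of action-graph games. In *SODA*, 2009.

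[15] I. Diakonikolas, D. M. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

[17] P. W. Goldberg and S. Turchetta. Query complexity of approximate equilibria in anonymous games. *Journal of Computer and System Sciences*, 90:80–98, 2017.

[18] J. C. Harsanyi. Games with incomplete information played by "Bayesian" players, part I. *Management Science*, 14(3):159–182, 1967.

[19] A. X. Jiang and K. Leyton-Brown. Bayesian action-graph games. In *NIPS*, 2010.

[20] M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. In *UAI*, 2002.

[21] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.

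[22] Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848, 2026.

[23] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[24] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

[25] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47(3):917–959, 2018.

[26] S. Singh, V. Soni, and M. Wellman. Computing approximate Bayes-Nash equilibria in tree-games of incomplete information. In *EC*, pages 81–90, 2004.
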